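# Disentanglement in Polynomial Time via Mechanism Sparsity: Nonlinear ICA from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanism sparsity is known to make latent factors identifiable, given the exact distribution of the data and a global solution of a nonconvex problem. This work shows that it also makes them efficiently learnable. We consider factors that follow sparse nonlinear dynamics with additive Gaussian noise. They are recorded at a high frame rate, through an unknown smooth mixing function and with observation noise. For graphs of bounded degree, under sufficient variability and a graphical criterion, we recover from one trajectory the number of factors, their values at every frame, the causal graph and the mechanisms. The number of frames and the running time are polynomial jointly in the dimensions, the inverse accuracy and the regularity bounds. The mixing function and the mechanisms are both nonparametric, and the mixing function need not be injective. The algorithm fits no encoder. It carries a coordinate frame along the trajectory, then finds the latent axes from short-time statistics of the path. We also prove that exponentially many frames are needed if the frame rate is too low for the target accuracy, or if an isolated new frame must be encoded accurately.

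## 1 Introduction

A learner that is to reason causally about raw observations must first find the variables. Nonlinear independent component analysis (ICA) asks when this is possible in principle. Independence of the latent factors is not enough (Hyvärinen and Pajunen, 1999), but temporal structure or auxiliary variables can be (Hyvärinen and Morioka, 2017; Khemakhem et al., 2020).

Our starting point is the work of Lachapelle et al. (2022). They showed that dependent factors and their causal graph are identified by the sparsest transition model that fits the data. Their theorem, like its nonparametric successor (Lachapelle et al., 2026), concerns a model that matches the data distribution exactly. Reaching such a model takes unlimited data and the global optimum of an objective with a combinatorial penalty. This leaves open whether the factors can be found with a feasible amount of data and computation.

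There is a good reason to expect a negative answer. The mixing function is an arbitrary smooth function of $n$ variables, and polynomially many observations occupy an exponentially small part of its domain. Indeed, we prove that an accurate encoder needs exponentially many frames, even when the mechanisms are known.

The present paper shows that one can disentangle without an encoder. Consecutive frames of a video are close to each other. Their fluctuations reveal the first two derivatives of the mixing function *along the trajectory*, up to a rotation at each time. These local descriptions can be joined into the whole latent path, up to a single rotation. The path never has to revisit a state.

Finding the last rotation is a second high-dimensional problem. The mechanisms are sparse only in the right basis, and in other bases they are nonparametric functions of all $n$ coordinates. So we seem to need the basis to estimate them, and to need them to find the basis. We break this circle with two statistics that require no regression: signed areas and second differences of the path. They determine the basis up to blocks of bounded size, after which low-dimensional regression finishes the task.

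**Contributions:**

1. A polynomial-time reduction from nonparametric, noisy mixing to orthogonal mixing (Thm. 1).
2. A polynomial-time algorithm for the factors, the causal graph and the mechanisms (Thm. 2). To our knowledge, this is the first guarantee for nonlinear ICA with general smooth mixing that is polynomial jointly in the dimension and the inverse accuracy.
3. Exponential lower bounds showing that neither the high frame rate nor the restriction to the observed trajectory can be dropped (Thm. 3).

Secs. 2.1 and 2.2 give the model and the goals, and Secs. 2.3 and 2.4 state the guarantees. Sec. 2.5 covers discrete time and actions, Sec. 2.6 describes the algorithm, and Sec. 2.7 gives the lower bounds. Sec. 3 discusses earlier work. All proofs are in App. A.

## 2 Efficient Disentanglement via Mechanism Sparsity

### 2.1 A latent causal model observed at a high frame rate

The factors $Z^t\in\mathbb R^n$ form a stationary process with marginal law $\rho$. We observe one sequence of frames $X^t\in\mathbb R^{d_x}$, at the multiples of $\Delta$ in $[0,T+1]$, where
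$$
\mathrm dZ^t=b(Z^t)\,\mathrm dt+\mathrm dW^t,\qquad X^t=f(Z^t)+N^t. \tag{1}
$$
Here $W$ is a standard Brownian motion. The noises $N^t$ are centered and independent of each other and of $Z$.

The *causal graph* is a binary matrix $G$ with ones on its diagonal. The *mechanism* $b_i$ depends only on the coordinates in $\mathbf{Pa}_i=\{j:G_{ij}=1\}$. We write $\mathbf{Ch}_j=\{i:G_{ij}=1\}$, and $\mathbb R_G^{n\times n}$ for the matrices that vanish wherever $G$ does.

The *skeleton* is the undirected graph that joins $i\ne j$ when $G_{ij}=1$ or $G_{ji}=1$. Its adjacency matrix is $A$. Degrees and isolated nodes refer to the skeleton. Two nodes are *twins* if every other node is adjacent to both or to neither.

One known number $K\ge\max(2,n,d_x)$ bounds the size and the conditioning of the problem. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for operator norms.

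**Assumption 1 (Observations).** The function $f$ is $C^4$, with $\|D^rf\|\le K$ for $1\le r\le4$ and $|Df(z)v|\ge|v|/K$ for all $z,v$. Moreover $\mathbb E|N^t|^2\le K$.

**Assumption 2 (Dynamics).** The function $b$ is $C^4$, with $\|D^rb\|\le K$ for $1\le r\le 4$. The law $\rho$ satisfies the Poincaré inequality $\mathrm{Var}_\rho(g)\le K\,\mathbb E_\rho|\nabla g|^2$.

The Poincaré inequality says that the process forgets its past within a time of order $K$. Distant states may produce the same observation, and the observation noise does not shrink as the frame rate grows.

**A motivating example.** Many objects are filmed while they are jostled at random, and each interacts with a few others. The rendering $f$ may mix all of their positions into every pixel. When $n$ is large, a film of polynomial length shows a negligible fraction of the possible scenes. We want every position at every frame, and the rules by which the objects interact.

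### 2.2 Notions of recovery

**Definition 1 (Linear recovery).** A path $\hat Z$ is an *$\varepsilon$-linear recovery* if, for some orthogonal matrix $S$,
$$
\sup_{0\le t\le T}|\hat Z^t-S(Z^t-Z^0)|\le\varepsilon .
$$

**Definition 2 (Disentanglement).** The path is *$\varepsilon$-disentangled* if $S$ can be taken to be a signed permutation matrix. Let $P$ be the underlying permutation matrix. A triple $(\hat Z,\hat G,\hat b)$ is an *$\varepsilon$-recovery of the model* if, in addition, $\hat G=PGP^\top$ and
$$
|\hat b(S(z-Z^0))-Sb(z)|\le\varepsilon
$$
for all $z$ in a set of $\rho$-measure at least $1-\varepsilon$.

The shift, the signs and the order can be absorbed into $f$, so they cannot be recovered. Running times count arithmetic operations on reals, with symmetric eigendecompositions charged at polynomial cost.

### 2.3 Conditions for linear recovery

**Theorem 1 (Linear recovery in polynomial time).** *There are an absolute constant $C$ and an algorithm with the following property. Suppose Assumptions 1 and 2 hold, $T\ge1$, $0<\varepsilon<1/2$ and $\Delta\le(\varepsilon/(KT))^C$. The algorithm uses at most $(KT/\varepsilon)^C$ operations and, with probability at least $1-\varepsilon$, returns $n$ and an $\varepsilon$-linear recovery.*

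This result does not use the graph. Sparsity is needed for the remaining rotation.

### 2.4 Recovery up to permutation via mechanism sparsity

**Assumption 3 (Sufficient variability).** For all $M\in\mathbb R_G^{n\times n}$,
$$
(\operatorname{tr}M)^2+\mathbb E_\rho\langle M,Db\rangle^2\ge |M|^2/K .
$$

**Assumption 4 (Graphical criterion).** No two distinct nodes have both the same parents and the same children.

We can now state the main result.

**Theorem 2 (Disentanglement in polynomial time).** *For every $d$ there are a constant $C$ and a randomized algorithm with the following property. Suppose Assumptions 1–3 hold, $0<\varepsilon<1/2$, and*
$$
T\ge(K/\varepsilon)^C,\qquad \Delta\le T^{-C}.
$$
*The algorithm uses at most $T^C$ operations, and the following holds with probability at least $1-\varepsilon$.*

1. *If all degrees are at most $d$ and Assumption 4 holds, it returns an $\varepsilon$-recovery of the model.*
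2. *If no two non-isolated nodes are twins, it returns an $\varepsilon$-disentangled path and the correspondingly permuted skeleton. This part needs no bound on the degrees, and its constant $C$ is absolute.*

Taking equality in both conditions gives a number of frames and a running time polynomial in $K/\varepsilon$.

**Sufficient variability.** Lachapelle et al. (2022) require the Jacobians of the transition function to span $\mathbb R_G^{n\times n}$. For the transition $z\mapsto z+\Delta b(z)$, this implies Assumption 3 for some $K$. Indeed, $\rho$ has full support, so a matrix that makes the left side vanish is orthogonal to every $I+\Delta Db(z)$. Assumption 3 attaches a number to this nondegeneracy.

**Graphical criterion.** Their temporal criterion asks that each singleton be an intersection of sets $\mathbf{Pa}_i$ and $\mathbf{Ch}_j$. It implies Assumption 4, because two nodes with the same parents and children belong to exactly the same such sets. Their tree, robot and ball example has a triangle as its skeleton, so its graph falls under part 1. Part 2 covers independent sources ($G=I$), and it covers almost every graph as $n\to\infty$.

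**Size of $K$.** The assumptions do not force $K$ to be exponential.

**Proposition 1.** *Let $n\ge2$. Every graph $G$ with degrees at most $d$ carries mechanisms that satisfy Assumptions 2 and 3 with $K\le n^{C(d)}$.*

### 2.5 Discrete time and actions

Consider the chain
$$
Z^{t+\Delta}\mid Z^t\sim\mathcal N\big(Z^t+\Delta b(Z^t),\,\Delta I\big),\qquad Z^0\sim\rho. \tag{2}
$$
Its transitions are the fixed-variance Gaussian transitions of Lachapelle et al. (2022), with small steps. The factors are conditionally independent given the past and follow $G$ exactly.

**Corollary 1.** *After increasing $C$, Thms. 1 and 2 hold for the chain (2), with the supremum in Def. 1 taken over the frame times.*

Observed actions can be appended to the state, with mixing function $(z,a)\mapsto(f(z),a)$. The theorems apply whenever the enlarged process has the form (1) and meets the assumptions. The drift of the action coordinates then plays the role of a policy. Noise amplitudes $\sigma_i(z_i)>0$ can be removed by an element-wise change of variables, after which the assumptions refer to the new coordinates.

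### 2.6 The algorithm

1. **Unroll the trajectory.** On a time grid, estimate $Df$ and $D^2f$ at the current state, up to a rotation, from iterated quadratic variations. Align consecutive estimates and add up the latent increments.
2. **Measure areas.** For consecutive increments $u_1,u_2$ of duration $\tau$, the matrix $u_2u_1^\top/\tau^2$ has conditional mean close to $Db+bb^\top$. The dense term $bb^\top$ hides the sparsity, but it cancels in the signed area $u_2u_1^\top-u_1u_2^\top$. Correlations between successive areas give the span of the matrices $Db-Db^\top$.
3. **Split into blocks.** Apply a spectral computation to this span to separate all nodes that are not twins. Use second differences of the path to separate the isolated nodes. The resulting blocks have at most $d+1$ nodes.
4. **Regress locally.** Each block of $b$ and of $Db+bb^\top$ now depends on at most $4d+2$ known directions. Estimate both by kernel regression, and subtract to get $Db$.
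5. **Diagonalize.** Compute the span of the Jacobians. One more eigendecomposition gives the axes and the graph.

### 2.7 Lower bounds

Thm. 2 asks for a frame rate that grows with the accuracy, and it labels only the frames of the observed trajectory. Both features are needed.

**Theorem 3 (Exponential lower bounds).** *There is an absolute $c>0$ with the following property. Consider the chain (2) with $\Delta\le1$, no observation noise and the known mechanisms $b_i(z)=-z_i+\frac12\sin z_i$. An estimator sees $m$ consecutive frames, where $2\le m\le2^n/20$. It is given one of two tasks, each up to a signed permutation:*

- *(a) estimate $Z^\Delta-Z^0$ within $c\Delta^2/n^7$;*
- *(b) given also $f(Z^*)$ for an independent $Z^*\sim\rho$, estimate $Z^*-Z^0$ within $c/n^7$.*

*For each task and every estimator, there is a diffeomorphism $f$ of $\mathbb R^n$ on which the estimator fails with probability at least $1/3$. These instances satisfy Assumptions 1–4 with $K=O(n)$.*

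## 3 Related work

Lachapelle et al. (2022) introduced mechanism sparsity, the variability condition and the graphical criterion. They also introduced the route from linear identifiability to permutation identifiability through the span of the Jacobians, which we follow. Lachapelle et al. (2026) treat nonparametric transitions and arbitrary graphs. Wang et al. (2026) identify latent diffusions from two environments with different noise covariances. These results concern exact distributions. The mechanism sparsity theorems allow more general transition laws than (1), but they bound neither sample size nor running time.

Polynomial-time algorithms are known for linear ICA (Frieze et al., 1996; Arora et al., 2012). Acartürk et al. (2024) give sample bounds for interventional causal representation learning under linear mixing. Bento et al. (2010) learn the graph of a directly observed linear diffusion. For nonlinear mixing, Lyu and Fu (2022) bound the error of a global optimizer of a contrastive loss in terms of the complexity and approximation error of a network class. Jiang (2026) also studies finite samples, in the i.i.d. auxiliary-variable setting. Our guarantee involves no encoder class and no optimization oracle.

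The geometry behind Thm. 1 is older. Singer and Coifman (2008) used the fact that the local covariance of an observed diffusion is $Df\,Df^\top$. Levin (2008) used a similar metric and parallel transport to reduce nonlinear source separation to the linear case. These are the closest predecessors of Thm. 1, and both rely on data that cover the state space. Hasan et al. (2022) prove identifiability of latent diffusions up to isometry. Unrolling a path is the classical stochastic anti-development (Hsu, 2002), and averaging out observation noise is standard for high-frequency data (Jacod et al., 2009). What we add is that the anti-development can be computed from the path alone, with an unknown metric, at polynomial cost.

The statistics of steps 2 and 3 are suggested by the reciprocal characteristics of a diffusion (Krener, 1988; Clark, 1991). Lemma 7 uses a coercivity argument in the style of Helffer and Sjöstrand (1994). Diagonalizing a random contraction is a familiar device in tensor decomposition (Leurgans et al., 1993). That trajectories can be easier to learn from than independent samples is known for Boolean functions and Markov random fields (Bshouty et al., 2005; Gaitonde et al., 2025).

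## 4 Conclusion

For sparse dynamics with additive Gaussian noise, one finely sampled trajectory yields the latent factors, their graph and their mechanisms in polynomial time. This holds for a class of mixing functions whose inverses cannot be learned accurately from polynomially many frames.

The result is a statement about complexity. The exponents are large, we have not optimized them, and we report no experiments. The proofs also rely on smooth mixing and on latent noise that remains Brownian at fine time scales. Natural next questions are whether the noise amplitudes may depend on the parents, and whether bounded in-degree suffices in part 1 of Thm. 2.

## References

- E. Acartürk, B. Varıcı, K. Shanmugam, A. Tajer. Sample complexity of interventional causal representation learning. *NeurIPS*, 2024.
- S. Arora, R. Ge, A. Moitra, S. Sachdeva. Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders. *NeurIPS*, 2012.
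- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- J. Bento, M. Ibrahimi, A. Montanari. Learning networks of stochastic differential equations. *NeurIPS*, 2010.
- N. Bshouty, E. Mossel, R. O'Donnell, R. Servedio. Learning DNF from random walks. *J. Comput. Syst. Sci.*, 2005.
- J. M. C. Clark. A local characterization of reciprocal diffusions. In *Applied Stochastic Analysis*, 1991.
- C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.
- A. Frieze, M. Jerrum, R. Kannan. Learning linear transformations. *FOCS*, 1996.
- J. Gaitonde, A. Moitra, E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. *STOC*, 2025.
- A. Hasan, J. Pereira, S. Farsiu, V. Tarokh. Identifying latent stochastic differential equations. *IEEE Trans. Signal Process.*, 2022.
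- B. Helffer, J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*, 1994.
- E. Hsu. *Stochastic Analysis on Manifolds*. AMS, 2002.
- A. Hyvärinen, H. Morioka. Nonlinear ICA of temporally dependent stationary sources. *AISTATS*, 2017.
- A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.
- J. Jacod, Y. Li, P. Mykland, M. Podolskij, M. Vetter. Microstructure noise in the continuous case: the pre-averaging approach. *Stoch. Process. Appl.*, 2009.
- Y. Jiang. Finite-sample analysis of nonlinear independent component analysis: sample complexity and identifiability bounds. arXiv:2604.08850, 2026.
- I. Khemakhem, D. Kingma, R. Monti, A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.
- A. Krener. Reciprocal diffusions and stochastic differential equations of second order. *Stochastics*, 1988.
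- S. Lachapelle, P. Rodríguez López, Y. Sharma, K. Everett, R. Le Priol, A. Lacoste, S. Lacoste-Julien. Disentanglement via mechanism sparsity regularization: a new principle for nonlinear ICA. *CLeaR*, 2022. arXiv:2107.10098.
- S. Lachapelle et al. Nonparametric partial disentanglement via mechanism sparsity: sparse actions, interventions and sparse temporal dependencies. *JMLR*, 27, 2026.
- S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.*, 1993.
- D. Levin. Using state space differential geometry for nonlinear blind source separation. *J. Appl. Phys.*, 2008. arXiv:cs/0612096.
- R. Liptser, A. Shiryaev. *Statistics of Random Processes I*. Springer, 2001.
- Q. Lyu, X. Fu. On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. *ICML*, 2022.
- A. Singer, R. Coifman. Non-linear independent component analysis with diffusion maps. *Appl. Comput. Harmon. Anal.*, 2008.
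- Y. Wang, W. Wang, H. Li, M. Gong, K. Zhang. Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228, 2026.

## Appendix A. Theory

### A.1 Technical lemmas and definitions

We write $x\lesssim y$ or $x=O(y)$ when $|x|\le K^cy$. The exponent $c$ may change from line to line and may depend on the order of a moment. It depends on $d$ only from App. A.3.3 onward. Since $K\ge\max(2,n,d_x)$, this notation absorbs constants and powers of the dimensions.

Let $\mu=\mathbb EZ^0$ and $\beta(z)=1+|z-\mu|$. Let $\mathcal L=\frac12\sum_i\partial_i^2+b\cdot\nabla$ be the generator and $P_t$ the semigroup. The symbols $\mathbb P_z$ and $\mathbb E_z$ refer to the process started at $z$.

A random variable is $O_z(y)$ if, for every $p$, its $L^p(\mathbb P_z)$ norm is at most $C_p(K\beta(z))^cy$. Such bounds multiply, by Hölder's inequality.

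**Lemma 1 (Standard estimates).** *Under Assumption 2:*

1. *For each $p$, $\mathbb E\beta(Z^0)^p\lesssim1$. Also $|b(z)|\lesssim\beta(z)$.*
2. *For $t\le1/K$, we have $\sup_{s\le t}|Z^s-z|=O_z(\sqrt t)$ and $Z^t=z+W^t+tb(z)+O_z(t^{3/2})$.*
3. *For each $p$ and all $T\ge1$, we have $\sup_{t\le T}|Z^t-\mu|\lesssim(T/\eta)^{1/p}$ with probability at least $1-\eta$.*
4. *Let $\xi$ be a function of the path on $[0,1]$, and let $\xi^k$ be its shift to $[k,k+1]$. Then $\mathbb E|\frac1m\sum_{k<m}\xi^k-\mathbb E\xi|^2\lesssim\mathbb E|\xi|^2/m$.*

*Proof.* Under a Poincaré inequality with constant $K$, a centered 1-Lipschitz function has $L^p$ norm at most $C_p\sqrt K$ (Bakry et al., 2014, Sec. 4.4). Stationarity gives $\mathbb E_\rho b=0$, and $b$ is $K$-Lipschitz. This proves part 1.

For $t\le1/K$, Gronwall's inequality gives $\sup_{s\le t}|Z^s-z|\le e\,(t|b(z)|+\sup_{s\le t}|W^s|)$. Substituting this into (1) proves part 2. For part 3, cover $[0,T]$ by intervals of length $1/K$ and apply Markov's inequality to the $p$th moment on each.

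For part 4, stationarity gives $\mathbb E_\rho\mathcal L(g^2)=0$, that is,
$$
\mathbb E_\rho|\nabla g|^2=-2\,\mathbb E_\rho[g\,\mathcal Lg]. \tag{3}
$$
Hence $\frac{\mathrm d}{\mathrm dt}\mathrm{Var}(P_tg)=-\mathbb E_\rho|\nabla P_tg|^2\le-\mathrm{Var}(P_tg)/K$ for smooth compactly supported $g$. The resulting exponential decay extends to $L^2(\rho)$ by density. By the Markov property, the covariance of $\xi^0$ and $\xi^k$, summed over coordinates, is at most $e^{-(k-1)/(2K)}\mathbb E|\xi|^2$. Summing over $k$ proves the claim. ∎

We also use the following consequence of Weyl's inequality and the theorem of Davis and Kahan (1970). Estimates of symmetric matrices are always symmetrized first.

**(P)** Suppose a group of consecutive eigenvalues of a symmetric matrix is at distance at least $\gamma$ from the others. A symmetric perturbation of norm $\eta\le\gamma/10$ moves each eigenvalue by at most $\eta$, and moves the spectral projector of the group by $O(\eta/\gamma)$.

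### A.2 Proof of linear recovery (Thm. 1)

**Definition 3.** A function $g$ on $\mathbb R^n$ is *trackable* if there is $c$ such that the following holds for all $t$ and all $\eta\in(0,1/2)$. When $\Delta\le(\eta/K)^c$, one can compute from the frames in $[t,t+\eta]$, in $(K/\eta)^c$ operations, a number that is within $\eta$ of $g(Z^t)$ with probability at least $1-\eta$.

Write $[g_1,g_2]=\nabla g_1\cdot\nabla g_2$.

**Lemma 2 (Tracking).** *Each coordinate $f_a$ is trackable. If $g_1,g_2$ are trackable and their first and second derivatives are $O(1)$, then $[g_1,g_2]$ is trackable.*

*Proof.* The average of the first $m$ frames after $t$ estimates $f(Z^t)$ with mean squared error $O(1/m+m\Delta)$, provided $m\Delta\le1/K$. Taking $m$ to be a large power of $K/\eta$ proves the first claim.

For the second, let $m\ge K$ and $\sigma=m^{-2}$. Let $\delta_l$ denote the increment over $[t+l\sigma,t+(l+1)\sigma]$, for $l<m$. These intervals have total length $1/m$. Taylor's formula and Lemma 1 give
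$$
\delta_l\,g_i(Z)=\nabla g_i(Z^t)\cdot\delta_lW+r_{il},\qquad (\mathbb E\,r_{il}^2)^{1/2}\lesssim\sqrt{\sigma/m}.
$$
Therefore
$$
\frac1{m\sigma}\sum_{l<m}\delta_lg_1(Z)\,\delta_lg_2(Z)
=\frac1{m\sigma}\sum_{l<m}(\nabla g_1(Z^t)\cdot\delta_lW)(\nabla g_2(Z^t)\cdot\delta_lW)+r,
$$
with $\mathbb E|r|\lesssim m^{-1/2}$. Given $Z^t$, the first term on the right has mean $[g_1,g_2](Z^t)$ and variance $O(1/m)$. So the left side is a good estimate when $m$ is a large power of $K/\eta$.

Finally, replace its $2(m+1)$ function values by tracked estimates with parameter $\eta'$. This adds $2(m+1)\eta'$ to the failure probability. Outside an event of probability $\eta/4$, it adds $O(m^2\eta'/\eta)$ to the error. Take $\eta'$ to be a high power of $\eta/K$. ∎

An *$\eta$-chart at $z$ with orientation $O$*, where $O$ is orthogonal, is a triple $(x,J,(B_a)_{a\le d_x})$ within $\eta$ of
$$
\big(f(z),\ Df(z)O,\ (O^\top D^2f_a(z)O)_a\big).
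$$

**Lemma 3 (Charts).** *With the resources and the success probability of Def. 3, one can compute $n$ and an $\eta$-chart at $Z^t$, with some unknown orientation.*

*Proof.* The entries of $Df\,Df^\top$ are $[f_p,f_q]$. Expanding the derivatives gives the usual Hessian identity
$$
2\,(Df\,D^2f_a\,Df^\top)_{pq}=[f_p,[f_a,f_q]]+[f_q,[f_a,f_p]]-[f_a,[f_p,f_q]].
$$
By Lemma 2, we can estimate all these matrices at $Z^t$ to any inverse polynomial accuracy $\eta'$.

The matrix $Df\,Df^\top$ has rank $n$, and its nonzero eigenvalues are at least $K^{-2}$. Thresholding the estimate at $K^{-2}/2$ gives $n$. Its top $n$ eigenpairs give a $d_x\times n$ matrix $J$ with $JJ^\top=Df\,Df^\top+O(\eta')$.

Put $L=Df^+J$, where $+$ denotes the pseudoinverse. Then $LL^\top=I+O(\eta')$, so $L$ is within $O(\eta')$ of an orthogonal matrix $O$. Projecting $JJ^\top$ off the range of $Df$ shows that $|(I-Df\,Df^+)J|^2\lesssim\eta'$. Thus $|J-Df\,O|\lesssim\sqrt{\eta'}$.

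Multiply the estimate of $Df\,D^2f_a\,Df^\top$ by $J^+$ on the left and by its transpose on the right. The result $B_a$ satisfies $|B_a-O^\top D^2f_aO|\lesssim\sqrt{\eta'}$. ∎

**Lemma 4 (Joining two charts).** *Let $|z'-z|\le r\le K^{-c}$, with $c$ a large constant. From $r^3$-charts at $z$ and $z'$, with orientations $O$ and $O'$, one can compute a vector $v$ and an orthogonal matrix $Q$ such that*
$$
|v-O^\top(z'-z)|\lesssim r^3,\qquad |Q-O^\top O'|\lesssim r^3 .
$$

*Proof.* Let $\delta=z'-z$ and $v_*=O^\top\delta$, and write $B[v,v]=(v^\top B_av)_a$. Taylor's formula gives $x'-x=Jv_*+\frac12B[v_*,v_*]+O(r^3)$. Hence $y=J^+(x'-x)$ equals $v_*+O(r^2)$, and
$$
v=y-\tfrac12J^+B[y,y]=v_*+O(r^3).
$$
Define $v'$ in the same way with the two charts exchanged.

Set $E=J+\frac12B[v,\cdot]$ and $E'=J'+\frac12B'[v',\cdot]$. Up to errors $O(r^3)$,
$$
EO^\top=Df(z)+\tfrac12D^2f(z)[\delta,\cdot],\qquad E'O'^\top=Df(z')-\tfrac12D^2f(z')[\delta,\cdot].
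$$
The two right sides differ by the error of the trapezoidal rule for $\int_0^1D^2f(z+s\delta)[\delta,\cdot]\,\mathrm ds$. This error is $O(r^3)$ because $D^4f$ is bounded. Since $r$ is small, $E$ has full column rank and $|E^+|\lesssim1$. Thus $|E^+E'-O^\top O'|\lesssim r^3$. Let $Q$ be a nearest orthogonal matrix to $E^+E'$. ∎

**Proof of Thm. 1.** Let $\tau$ be a high power of $\varepsilon/(KT)$. Put $r=\tau^{2/5}$ and $z_l=Z^{l\tau}$ for $l\le T/\tau$.

*Step 1: the good event.* By Lemma 1 with twentieth moments, the path moves farther than $r$ within a given grid interval with probability $O(\tau^2)$. So, outside probability $O(T\tau)$, this happens in no interval. Outside probability $\varepsilon/3$, the diameter of the path is $O(T/\varepsilon)$. By Lemma 3 and a union bound, outside probability $\varepsilon/3$ we obtain $n$ and an $r^3$-chart at every $z_l$, with some orientation $O_l$. The cost and the required frame rate are polynomial in $KT/\varepsilon$.

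*Step 2: integration.* Apply Lemma 4 to consecutive charts to get $v_l$ and $Q_l$. Set
$$
R_l=Q_0\cdots Q_{l-1},\qquad \hat Z^{k\tau}=\sum_{l<k}R_lv_l,
$$
and keep $\hat Z$ constant between grid times.

Let $E_l=R_lO_l^\top-O_0^\top$, so that $E_0=0$. Since $R_l$ and $O_{l+1}$ are orthogonal,
$$
|E_{l+1}-E_l|=|Q_l-O_l^\top O_{l+1}|\lesssim r^3 .
$$
Summation by parts gives
$$
\hat Z^{k\tau}-O_0^\top(z_k-z_0)=\sum_{l=1}^{k-1}(E_l-E_{l-1})(z_k-z_l)+O(kr^3).
$$
The right side is $O\big((T/\tau)\,r^3\,T/\varepsilon\big)=O(T^2\tau^{1/5}/\varepsilon)$. Between grid times the error grows by at most $r$. For our choice of $\tau$, the total is at most $\varepsilon$. ∎

### A.3 Theory for recovery up to permutation

We now work with an approximate latent path. Assumptions 2 and 3 are in force.

**Definition 4.** A deterministic tensor $\theta$ is *learnable* if there is $c$ such that, for every $\eta\in(0,1/2)$, some procedure has the following properties.

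- It reads a path $Y$ on $[0,(K/\eta)^c]$ and uses at most $(K/\eta)^c$ operations.
- Outside an event of probability $\eta$, its output is within $\eta$ of $\theta$ for every $Y$ with $\sup_t|Y^t-Z^t|\le(\eta/K)^c$. The exceptional event depends only on $Z$ and on the procedure's own randomness.

A family of projectors is learnable if this holds up to their order.

The errors in $Y$ may depend on $Z$ arbitrarily. Procedures can be composed a bounded number of times on the same path, by running the earlier ones more accurately and taking a union bound.

Thm. 1 supplies the path only up to a rigid motion. Every procedure below commutes with rigid motions, provided its auxiliary Gaussian matrices are conjugated accordingly. These matrices are independent of the data, and their law is invariant under conjugation. We may therefore analyze the procedures in the true coordinates, which they never use.

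#### A.3.1 Central lemmas

For $\tau\le1/(4K)$, a *window statistic* $\xi_\tau$ is a polynomial of bounded degree in boundedly many increments of $Z$ within $[0,4\tau]$, and possibly in learnable projectors. Its coefficients must be at most $(K/\tau)^c$. For matrices, $M\otimes M'$ denotes the operator $X\mapsto\langle M',X\rangle M$.

**Lemma 5 (Averaging).** *If $|\mathbb E\xi_\tau-\theta|\lesssim\sqrt\tau$ for a window statistic $\xi_\tau$, then $\theta$ is learnable.*

*Proof.* First choose $\tau$ to make the bias small. The second moment of $\xi_\tau$ is at most a power of $K/\tau$. By Lemma 1(4), the average of polynomially many shifts is then close to its mean with high probability. By Lemma 1(3), all increments involved are polynomially bounded with high probability. On that event, the average has a polynomial local Lipschitz constant in the increments and the projectors. Choose their accuracy last. ∎

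Let $\Pi_V$ be the coordinate projector onto a set of nodes $V$, and let $\mathcal I$ be the set of isolated nodes. For $i\in\mathcal I$, the mechanism $b_i$ is a function of $z_i$ alone, and we define
$$
h_i=(\mathcal Lb_i)'=(b_i')^2+\mathcal L(b_i').
$$
Set $h_i=0$ for $i\notin\mathcal I$. Put $H=\mathrm{Diag}(h_1,\dots,h_n)$ and $F=Db-Db^\top$.

The coordinates in $\mathcal I$ solve separate one-dimensional equations driven by independent noises. Each has the reversible stationary density $\rho_i\propto\exp(2\int b_i)$. A nondegenerate diffusion has at most one stationary law, so $Z_{\mathcal I}$ has the product law and is reversible.

**Lemma 6 (Short-time statistics).** *Let $u_1=Z^\tau-Z^0$ and $u_2=Z^{2\tau}-Z^\tau$. Then*
$$
\mathbb E_z[u_1]/\tau=b(z)+O_z(\tau),\qquad \mathbb E_z[u_2u_1^\top]/\tau^2=(Db+bb^\top)(z)+O_z(\sqrt\tau). \tag{4}
$$
*The operator $\mathbb E_\rho[F\otimes F]$ is learnable. If $\Pi_{\mathcal I}$ is learnable, so is $\mathbb E_\rho[H\otimes H]$.*

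*Proof. Step 1: increments.* Itô's formula gives $\mathbb E_zb(Z^s)=b(z)+O_z(s)$, which proves the first identity. Applying that identity at time $\tau$, the conditional mean of $u_2/\tau$ is
$$
b(Z^\tau)+O_z(\tau)=b(z)+Db(z)u_1+O_z(\tau).
$$
Multiply by $u_1^\top/\tau$ and use $\mathbb E_z[u_1u_1^\top]/\tau=I+O_z(\sqrt\tau)$. This proves the second identity.

*Step 2: areas.* Let $\alpha=(u_2u_1^\top-u_1u_2^\top)/\tau^2$. Then $\alpha=O_z(1/\tau)$, and (4) gives $\mathbb E_z\alpha=F(z)+O_z(\sqrt\tau)$. Let $\alpha'$ be the same statistic with step $\tau^3$, started at time $2\tau$. By the Markov property,
$$
\mathbb E_z[\alpha\otimes\alpha']=\mathbb E_z[\alpha\otimes F(Z^{2\tau})]+O_z(\sqrt\tau).
$$

We claim that $F(Z^{2\tau})$ can be replaced by $F(z)$. Let $\tilde u_1,\tilde u_2$ be the two Brownian increments, each shifted by $\tau b(z)$, and let $\tilde\alpha$ be their area statistic. Put $\tilde F=F(z+\tilde u_1+\tilde u_2)-F(z)$. Lemma 1(2) gives
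$$
\alpha=\tilde\alpha+O_z(1),\qquad F(Z^{2\tau})-F(z)=\tilde F+O_z(\tau^{3/2}),\qquad\tilde F=O_z(\sqrt\tau).
$$
Exchanging $\tilde u_1$ and $\tilde u_2$ preserves their joint law, fixes $\tilde F$ and negates $\tilde\alpha$. Hence $\mathbb E_z[\tilde\alpha\otimes\tilde F]=0$, and the remaining terms are $O_z(\sqrt\tau)$. This proves the claim.

Averaging over $z\sim\rho$ gives $\mathbb E[\alpha\otimes\alpha']=\mathbb E_\rho[F\otimes F]+O(\sqrt\tau)$, and Lemma 5 applies.

*Step 3: second differences.* Let $w=u_1-u_2$ and $\varphi(s)=\min(s,2\tau-s)$. On $[0,2\tau]$ we have $\int\varphi=\tau^2$ and $\int\varphi^2=\frac23\tau^3$. Fix $i\in\mathcal I$. Integration by parts and Itô's formula give $w_i=\int\varphi'\,\mathrm dZ_i=\mathcal M-\mathcal A$, where
$$
\mathcal M=\int_0^{2\tau}\big(\varphi'-\varphi\,b_i'(Z_i^s)\big)\mathrm dW_i^s,\qquad\mathcal A=\int_0^{2\tau}\varphi\,\mathcal Lb_i(Z_i^s)\,\mathrm ds .
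$$
Apply the Itô isometry and integrate the cross term $-(\varphi^2)'\,\mathbb E_zb_i'(Z_i^s)$ by parts. This gives
$$
\mathbb E_z\mathcal M^2=2\tau+\int\varphi^2\,\mathbb E_zh_i(Z_i^s)\,\mathrm ds=2\tau+\tfrac23\tau^3h_i(z_i)+O_z(\tau^{7/2}).
$$
Since $|(\mathcal Lb_i)''|\lesssim\beta$, Taylor's formula gives
$$
\mathcal A=\tau^2\mathcal Lb_i(z_i)+h_i(z_i)\int\varphi\,W_i^s\,\mathrm ds+O_z(\tau^3).
$$
The variable $\mathcal M$ is centered and equals $\int\varphi'\,\mathrm dW_i+O_z(\tau^{3/2})$. Also $\mathbb E[W_i^s\int\varphi'\,\mathrm dW_i]=\varphi(s)$. Thus $\mathbb E_z[\mathcal M\mathcal A]=\frac23\tau^3h_i(z_i)+O_z(\tau^{7/2})$. As $\mathbb E_z\mathcal A^2=O_z(\tau^4)$, we obtain
$$
\mathbb E_zw_i^2=2\tau-\tfrac23\tau^3h_i(z_i)+O_z(\tau^{7/2}).
$$
For distinct $i,j\in\mathcal I$, independence gives $\mathbb E_z[w_iw_j]=\mathbb E_zw_i\,\mathbb E_zw_j=O_z(\tau^4)$. Therefore the statistic
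$$
\gamma=\frac3{2\tau^3}\,\Pi_{\mathcal I}(2\tau I-ww^\top)\Pi_{\mathcal I}
$$
satisfies $\mathbb E_z\gamma=H(z)+O_z(\sqrt\tau)$.

Let $\gamma'$ be its shift to $[2\tau,4\tau]$. Given $Z_{\mathcal I}^{2\tau}$, the two statistics are independent. They also have the same conditional mean, because $Z_{\mathcal I}$ is reversible and $w=2Z^\tau-Z^0-Z^{2\tau}$ is unchanged by time reversal. Hence $\mathbb E[\gamma\otimes\gamma']=\mathbb E_\rho[H\otimes H]+O(\sqrt\tau)$, and Lemma 5 applies. ∎

Assumption 3 concerns the derivatives $b_i'$, whereas the last statistic sees the functions $h_i$. The next lemma transfers the variability from one to the other.

**Lemma 7.** *For distinct $i,j\in\mathcal I$, we have $\mathbb E_\rho(h_i-h_j)^2\ge2/K^3$.*

*Proof.* Let $\mathcal L_i=\frac12\partial_i^2+b_i\partial_i$. Let $g$ be a function of $z_i$ that is bounded together with its first two derivatives, and let $\psi$ be its primitive with mean zero. Then $(\mathcal L_i\psi)'=(\mathcal L_i+b_i')g$. Integration by parts against $\rho_i$, which has all moments, gives
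$$
-\mathbb E[g\,(\mathcal L_i+b_i')g]=2\,\mathbb E(\mathcal L_i\psi)^2 .
$$
By (3), Cauchy–Schwarz and the Poincaré inequality, $\mathbb Eg^2\le2(K\,\mathbb Eg^2)^{1/2}(\mathbb E(\mathcal L_i\psi)^2)^{1/2}$. Hence
$$
-\mathbb E[g\,(\mathcal L_i+b_i')g]\ge\mathbb Eg^2/(2K). \tag{5}
$$

Now let $\delta=b_i'(z_i)-b_j'(z_j)$. Direct expansion gives
$$
h_i-h_j=(\mathcal L_i+b_i')\delta+(\mathcal L_j+b_j')\delta .
$$
The two coordinates are independent under $\rho$, so (5) applies in each with the other held fixed. This yields $-\mathbb E[\delta(h_i-h_j)]\ge\mathbb E\delta^2/K$. By Cauchy–Schwarz, $\mathbb E(h_i-h_j)^2\ge\mathbb E\delta^2/K^2$. Finally, Assumption 3 with $M=e_ie_i^\top-e_je_j^\top$ gives $\mathbb E\delta^2\ge2/K$. ∎

For a space $\mathcal U$ of $n\times n$ matrices with orthonormal basis $(E_k)$, define
$$
\Phi_{\mathcal U}(X)=\sum_kE_kXE_k^\top .
$$
The coefficients of this map are a rearrangement of those of the orthogonal projector $\sum_kE_k\otimes E_k$. So the map does not depend on the basis, and it is learnable whenever the projector is.

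**Lemma 8 (Separating coordinates).** *Suppose a learnable linear map sends one or two symmetric matrices to $\mathrm{Diag}(\Lambda x)$, where $x$ lists their diagonal entries. Suppose any two rows of $\Lambda$ are either equal or at distance at least $K^{-c}$. Then the projectors $\Pi_V$ onto the classes $V$ of equal rows are learnable.*

*Proof.* Apply the map to independent matrices $(\Xi+\Xi^\top)/2$, where $\Xi$ has independent standard Gaussian entries. Then $x$ is a standard Gaussian vector. The eigenvalues belonging to two different classes differ by a centered Gaussian with standard deviation at least $K^{-c}$. Outside probability $\eta/2$, all these differences exceed $\eta K^{-c}/n^2$. Estimate the map to a much higher accuracy, group the eigenvalues that are closer than half of this gap, and apply (P). ∎

#### A.3.2 Recovery up to small blocks

**Lemma 9 (Blocks).** *There is a partition of the nodes into blocks such that:*

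1. *each block is a singleton or consists of non-isolated nodes that are pairwise twins;*
2. *the projectors onto the blocks, and the numbers of edges between distinct blocks, are learnable.*

*If all degrees are at most $d$, the union $\bar V$ of a block $V$ and the blocks adjacent to it has at most $2d+1$ nodes.*

*Proof. Step 1: the span of $F$.* Let $\mathcal S$ be the space of antisymmetric matrices supported on the skeleton. It contains every $F(z)$. For $M\in\mathcal S$, the entrywise product $G\odot M$ is traceless and satisfies $|G\odot M|^2\ge|M|^2/2$. Moreover $\langle M,F\rangle=2\langle G\odot M,Db\rangle$.

By Assumption 3, the operator $\mathbb E_\rho[F\otimes F]$ therefore has range $\mathcal S$, and its nonzero eigenvalues are at least $2/K$. By Lemma 6 and (P), the map $\Phi=2\Phi_{\mathcal S}$ is learnable.

*Step 2: a map with diagonal values.* Use the basis $(e_ie_j^\top-e_je_i^\top)/\sqrt2$ of $\mathcal S$, indexed by the edges. For a symmetric matrix $X$ with diagonal $x$, it gives
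$$
\Phi(X)=\mathrm{Diag}(Ax)-A\odot X,\qquad\Phi(\Phi(X))=\mathrm{Diag}(A^2x)+A\odot X .
$$
In particular, $\Phi(I)$ is the diagonal matrix of degrees. So the projector $\Pi_{\mathcal I}$ onto its kernel is learnable, and Lemma 6 makes $\mathbb E_\rho[H\otimes H]$ learnable. Put $\Gamma_{ij}=\mathbb E_\rho[h_ih_j]$. The learnable map $\Phi^2+\Phi+\mathbb E_\rho[H\otimes H]$ sends $X$ to
$$
\mathrm{Diag}(\Lambda x),\qquad\Lambda=A^2+A+\Gamma .
$$
Define the blocks to be the classes of equal rows of $\Lambda$.

*Step 3: comparing rows.* Let $i\neq j$ and $v=e_i-e_j$.

- If both nodes are isolated, then $v^\top\Lambda v=\mathbb E_\rho(h_i-h_j)^2$. Lemma 7 gives $|\Lambda v|\ge\sqrt2/K^3$.
- If only $i$ is isolated, then $\Lambda_{ij}=0$ and $\Lambda_{jj}\ge1$, so $|\Lambda v|\ge1$.
- If neither is isolated, then $\Lambda v$ is an integer vector, and
$$
v^\top\Lambda v=|Av|^2-2A_{ij}=\#\{k\notin\{i,j\}:A_{ki}\ne A_{kj}\}.
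$$
So unequal rows are at distance at least 1, and equal rows belong to twins.

This proves claim 1, and Lemma 8 gives the projectors. The number of edges between distinct blocks $V,V'$ is the integer $\operatorname{tr}(\Pi_{V'}\Phi(\Pi_V))$, which is found by rounding.

*Step 4: sizes.* If $V$ is an isolated node, then $\bar V=V$. Otherwise fix $i\in V$ and a neighbor $k$ of $i$. Every node of $V\setminus\{k\}$ is adjacent to $k$, so $|V|\le d+1$. If two distinct blocks share an edge, the twin property forces all edges between them to be present. Thus every node of $\bar V\setminus V$ is a neighbor of $i$, and $|\bar V|\le2d+1$. ∎

#### A.3.3 Recovery of the mechanisms and the axes

Assume from now on that all degrees are at most $d$.

**Lemma 10 (Regression).** *Let $\Pi$ be a learnable orthogonal projector of rank at most $4d+2$. Let $g$ depend only on $\Pi z$, with $|g|+|Dg|\lesssim\beta^2$. Suppose a window statistic satisfies $\mathbb E_z\xi_\tau=g(z)+O_z(\sqrt\tau)$.*

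*For every $\eta\in(0,1/2)$ there is a deterministic set $\Omega$ with $\rho(\Omega)\ge1-\eta$, on which $\beta\le(K/\eta)^c$. There is also an estimate $\hat g$, built and evaluated with the resources of Def. 4, such that with probability at least $1-\eta$,*
$$
|\hat g(y)-g(z)|\le\eta\quad\text{whenever } z\in\Omega\text{ and }|y-z|\le(\eta/K)^c .
$$

*Proof.* We choose $R,\ell,\tau,m$ in this order, each a positive or negative power of $K/\eta$.

*Step 1: the population estimate.* Choose $R\ge1$ with $\rho(|z-\mu|>R)\le\eta/2$. Choose $\ell\le1$ such that $|g(z')-g(z)|\le\eta/4$ whenever $|z-\mu|\le R$ and $|\Pi(z'-z)|\le\ell$. This is possible because $g(z')=g(z+\Pi(z'-z))$. Put
$$
\kappa(v)=(1-|\Pi v|/\ell)_+,\qquad q(z)=\mathbb E\,\kappa(Z^0-z),\qquad r(z)=\mathbb E[\xi_\tau\,\kappa(Z^0-z)].
$$

Partition the projection of the ball $\{|z-\mu|\le R\}$ into at most $L=(9R/\ell)^{4d+2}$ cells of diameter at most $\ell/2$. Let $\Omega$ consist of the points of the ball whose cell contains $\Pi Z^0$ with probability at least $\eta/(2L)$. Then $\rho(\Omega)\ge1-\eta$, and $q\ge q_0:=\eta/(4L)$ on $\Omega$.

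Choose $\tau$ so that $\mathbb E|\mathbb E_{Z^0}\xi_\tau-g(Z^0)|\le q_0\eta/4$. Then $|r/q-g|\le\eta/2$ on $\Omega$. Both $g$ and $1/q$ are polynomially bounded there. It therefore suffices to find $\hat r,\hat q$ that approximate $r,q$ uniformly on $\Omega$ to a small inverse polynomial tolerance, and to set $\hat g=\hat r/\max(\hat q,q_0/2)$.

*Step 2: sampling.* Replace the two expectations by averages over $m$ shifts. These averages are Lipschitz functions of $\Pi z$, with constant at most $(1+\frac1m\sum_k|\xi_\tau^k|)/\ell$. By Markov's inequality, outside probability $\eta/4$ this constant is at most a power of $K/\eta$ that does not depend on $m$. The functions $q$ and $r$ obey a similar bound.

So it is enough to control the error on a net of inverse polynomial mesh in the projected ball. The net has polynomial size because the rank is bounded. Lemma 1(4), Chebyshev's inequality and a union bound give the required accuracy for a polynomial $m$.

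*Step 3: inexact inputs.* By Lemma 1(3), all path values used lie within a polynomial distance of $\mu$ with high probability. Replacing $Z$, the projectors and $z$ by approximations then changes the averages by at most a polynomial times the approximation errors. Choose these errors last. ∎

**Lemma 11 (Axes).** *The projector onto $\mathbb R_G^{n\times n}$ is learnable. Under Assumption 4, so is the family of projectors $e_ie_i^\top$.*

*Proof.* For blocks $V,V'$, the function $\Pi_Vb$ depends only on the coordinates in $\bar V$. The function $\Pi_V(Db+bb^\top)\Pi_{V'}$ depends only on those in $\bar V\cup\bar V'$. By Lemma 9 and (4), Lemma 10 applies to each of these at most $2n^2$ functions. Run it with parameter $\eta$, and let $\Omega$ be the intersection of the resulting sets.

Adding up the blocks gives estimates of $b$ and of $Db+bb^\top$, and hence an estimate $\hat J$ of $Db$. Project $\hat J$ onto the ball of radius $K^{3/2}$, which contains every $Db(z)$. Outside probability $O(\eta)$, at every integer time $k$ that we read,
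$$
|\hat J(Y^k)-Db(Z^k)|\lesssim\eta\,\beta(Z^k)+\mathbf 1\{Z^k\notin\Omega\}.
$$
The right side has mean $O(\eta)$. By Markov's inequality, the averages of $\hat J(Y^k)\otimes\hat J(Y^k)$ and of $Db(Z^k)\otimes Db(Z^k)$ over $k<m$ differ by $O(\sqrt\eta)$, outside probability $O(\sqrt\eta)$. Together with Lemma 1(4), this shows that
$$
I\otimes I+\mathbb E_\rho[Db\otimes Db]
$$
is learnable. By Assumption 3, its range is $\mathcal U=\mathbb R_G^{n\times n}$ and its nonzero eigenvalues are at least $1/K$. So (P) gives the projector onto $\mathcal U$.

Let $\mathcal U^\top$ be the space of transposes. For symmetric $X,X'$ with diagonals $x,x'$, the basis $\{e_ie_j^\top:G_{ij}=1\}$ gives
$$
\Phi_{\mathcal U}(X)+\Phi_{\mathcal U^\top}(X')=\mathrm{Diag}(Gx+G^\top x').
$$
Assumption 4 says that the binary matrix $[G\ \ G^\top]$ has distinct rows. Lemma 8 completes the proof. ∎

#### A.3.4 Proof of the main theorem (Thm. 2)

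In part 1, the projectors $e_ie_i^\top$ are learnable by Lemma 11. In part 2, all blocks are singletons, so these projectors and the skeleton are learnable by Lemma 9, with an absolute exponent. Let $c$ be an exponent in Def. 4 that is valid for all the objects needed. Set $\eta=KT^{-1/c}$.

*The path.* Apply Thm. 1 with accuracy $1/T=(\eta/K)^c$. This is allowed when $\Delta\le T^{-C}$ and $C$ is large, and it fails with probability at most $1/T$. Run the procedures above with parameter $\eta$ on the resulting path $Y$. Let the columns of $U$ be unit vectors spanning the estimated rank-one projectors.

In the true coordinates, $|U-S^\top|\lesssim\eta$ for some signed permutation $S$. Output $\hat Z^t=U^\top(Y^t-Y^0)$. By Lemma 1(3) with $p=2c$, outside probability $\varepsilon/10$,
$$
\sup_{t\le T}|\hat Z^t-S(Z^t-Z^0)|\lesssim T^{-1}+\eta\,(T/\varepsilon)^{1/(2c)}\lesssim(\varepsilon T)^{-1/(2c)} .
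$$
This is at most $\varepsilon$ when $T\ge(K/\varepsilon)^C$ and $C$ is large. Part 2 follows.

*The graph.* Let $U_p$ be column $p$ of $U$. The squared norm of the projection of $U_pU_q^\top$ onto $\mathbb R_G^{n\times n}$ equals $(PGP^\top)_{pq}+O(\eta)$. Rounding its estimate gives $\hat G$.

*The mechanisms.* Apply Lemma 10 to the blocks of $b$ with parameter $\varepsilon/(10n)$, and call the sum of the estimates $\tilde b$. Let $\Omega$ be the intersection of the corresponding sets. Output $\hat b(y)=U^\top\tilde b(Y^0+Uy)$.

Outside probability $\varepsilon/10$, both $|z-Z^0|$ and $|b(z)|$ are at most a fixed power of $K/\varepsilon$ for all $z\in\Omega$. The point $Y^0+US(z-Z^0)$ is within $T^{-1}+O(\eta|z-Z^0|)$ of $z$. For large $C$, this is within the tolerance of Lemma 10, and $|(U^\top-S)b(z)|\le\varepsilon/2$. So $\hat b$ satisfies Def. 2.

For large $C$, the failure probabilities sum to at most $\varepsilon$ and the total cost is at most $T^C$. ∎

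### A.4 Extension to discrete time (Cor. 1)

The chain (2) is the restriction to the frame times of the process with unit noise and drift $b(Z^{\Delta\lfloor t/\Delta\rfloor})$. This process and (1) have the same initial law, and both drifts grow at most linearly. By Girsanov's theorem (Liptser and Shiryaev, 2001, Ch. 7), the relative entropy of (1) with respect to it is
$$
\tfrac12\int_0^{T+1}\mathbb E\,|b(Z^t)-b(Z^{\Delta\lfloor t/\Delta\rfloor})|^2\,\mathrm dt\lesssim T\Delta ,
$$
where the expectation is under (1). By Pinsker's inequality, the probability of success changes by $O(\sqrt{T\Delta})$. Apply the theorems with $\varepsilon/2$ and increase $C$. ∎

### A.5 Illustrating the sufficient variability assumption (Prop. 1)

As in the simulations of Lachapelle et al. (2022), we use sinusoids of different frequencies. For each $j$, assign distinct numbers $\omega_{ij}\in\{1,\dots,d+1\}$ to the nodes $i\in\mathbf{Ch}_j$. Set
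$$
b_i(z)=-z_i+a\sum_{j\in\mathbf{Pa}_i}\sin(\omega_{ij}z_j),\qquad a=\frac1{2(d+1)^2}.
$$

The absolute row and column sums of $Db+I$ are at most $1/2$, so $\|Db+I\|\le1/2$. Two solutions driven by the same noise therefore contract at rate $1/2$. This gives a unique stationary law and the bound $|\nabla P_tg|\le e^{-t/2}P_t|\nabla g|$. Hence
$$
\mathrm{Var}_\rho(g)=\int_0^\infty\mathbb E_\rho|\nabla P_tg|^2\,\mathrm dt\le\mathbb E_\rho|\nabla g|^2 ,
$$
and Assumption 2 holds with $K\le n^{C(d)}$.

Let $M\in\mathbb R_G^{n\times n}$ with $|M|=1$. Then
$$
g:=\langle M,Db\rangle=-\operatorname{tr}M+\sum_jg_j(z_j),\qquad g_j(x)=a\sum_{i\in\mathbf{Ch}_j}M_{ij}\,\omega_{ij}\cos(\omega_{ij}x).
$$
Choose a column $j$ of $M$ with squared norm at least $1/n$. Write $g_j$ as a combination of exponentials with frequencies $\pm1,\dots,\pm(d+1)$. The corresponding Vandermonde matrix is invertible, so
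$$
\sum_{k=1}^{2d+2}g_j^{(k)}(x)^2\ge c_d/n\quad\text{for all }x, \tag{6}
$$
with $c_d>0$.

Let $\psi$ be any of $g,g_j',\dots,g_j^{(2d+1)}$. By Lemma 1(1), $\mathbb E_\rho(\mathcal L\psi)^2\le n^{C(d)}$. So (3) gives $\mathbb E_\rho|\nabla\psi|^2\le n^{C(d)}(\mathbb E_\rho\psi^2)^{1/2}$. Iterating from $\partial_jg=g_j'$ yields
$$
\mathbb E_\rho\big(g_j^{(k)}\big)^2\le n^{C(d)}(\mathbb E_\rho g^2)^{2^{-k}},\qquad 1\le k\le2d+2 .
$$
Together with (6), this gives $\mathbb E_\rho g^2\ge n^{-C(d)}$ for a larger constant, which is Assumption 3. ∎

### A.6 Proof of the lower bounds (Thm. 3)

The law $\rho$ is a product of densities proportional to $\exp(-x^2-\cos x)$. The potential has second derivative at least 1, so the Poincaré constant is at most 1. Since $1\le x^2+\cos x\le1+x^2$, each marginal density is at most $\pi^{-1/2}$. For diagonal $M$, independence gives $\mathrm{Var}_\rho\langle M,Db\rangle=|M|^2\,\mathrm{Var}_\rho(\frac12\cos z_1)$. So Assumptions 2–4 hold with $G=I$ and $K=O(n)$.

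*Step 1: the target.* In task (a), let $\zeta=Z^\Delta$ and $\ell=\sqrt\Delta$. In task (b), let $\zeta=Z^*$ and $\ell=1/2$. Three facts hold in both cases.

- For any grid of cubes of side $\ell$, a given other latent vector of the sample shares a cube with $\zeta$ with probability at most $2^{-n}$. In (a), the later of the two vectors has conditional density at most $(2\ell)^{-n}$. In (b), $\zeta$ does.
- The density of $\zeta_1-Z_1^0$ is at most $1/\ell$.
- The joint density $p$ of the latent sample satisfies $\int|\partial p/\partial\zeta_1|\le2/\ell$. In (a), $\partial\log p/\partial\zeta_1$ is a sum of at most two terms, each with second moment at most $1/\Delta$. In (b), it equals $2b_1(\zeta)$, whose second moment is $\mathbb E(2-\cos\zeta_1)\le3$.

*Step 2: a random mixing function.* Take a uniformly shifted grid of side $\ell$, and give each cube an independent uniform sign. Let $s(z)$ be the sign of the cube containing $z$. The *core* of a cube is the set of its points at distance at least $\ell/(100n)$ from its boundary.

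A product of one-dimensional cutoffs gives a smooth function $\psi$ that equals 1 on the cores, vanishes near the boundaries and satisfies $\|D^r\psi\|\le(C_0n^{3/2}/\ell)^r$ for $r\le4$, with $C_0$ absolute. Set
$$
f(z)=z+a\,s(z)\,\psi(z)\,e_1,\qquad a=c_1\ell^4/n^6 .
$$
For a small absolute $c_1$, the first four derivatives of the perturbation have norm at most $1/2$. So $f$ is a diffeomorphism that satisfies Assumption 1.

*Step 3: an invisible change.* Let $\iota$ be the map that replaces $\zeta$ by $\zeta'=\zeta+2a\,s(\zeta)e_1$ and flips the sign of the cube of $\zeta$. Let $\mathcal E$ be the event that:

- $\zeta$ and $\zeta'$ lie in the core of the same cube;
- no other latent vector of the sample lies in that cube;
- $\zeta_1-Z_1^0$ and $\zeta_1'-Z_1^0$ have the same sign.

The uniform shift and Step 1 give $\mathbb P(\mathcal E^c)\le\frac1{50}+m2^{-n}+8a/\ell\le\frac1{10}$ for small $c_1$.

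The map $\iota$ is an involution of $\mathcal E$. It preserves the product of the law of the grid and its signs with Lebesgue measure on the latent sample. It leaves every observation unchanged, since $\zeta'-a\,s(\zeta)e_1=\zeta+a\,s(\zeta)e_1$. It changes the $\ell^1$ norm of $\zeta-Z^0$ by exactly $2a$.

*Step 4: conclusion.* Fix the estimator's internal randomness. Let $\mathcal F$ be the event that its error, up to a signed permutation, is less than $a/\sqrt n$. On $\mathcal F$, the $\ell^1$ norm of its output differs from that of $\zeta-Z^0$ by less than $a$. So $\iota$ maps $\mathcal F\cap\mathcal E$ into $\mathcal F^c$. By Step 1,
$$
\mathbb P(\mathcal F\cap\mathcal E)\le\mathbb P(\mathcal F^c)+\int_{\mathcal E}|p-p\circ\iota|\le1-\mathbb P(\mathcal F)+8a/\ell .
$$
Thus $2\,\mathbb P(\mathcal F)\le1+\frac1{10}+8a/\ell$, and $\mathbb P(\mathcal F)\le2/3$.

This bound is an average over $f$. After averaging over the estimator's randomness as well, it holds for at least one fixed $f$. For a small absolute $c$, the accuracies in tasks (a) and (b) are less than $a/\sqrt n$. ∎
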